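\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\cl}[1]{\underline{\mathbf{#1}}}
\newcommand{\LO}{\cl{LO}}
\newcommand{\LOCC}{\cl{LOCC}}
\newcommand{\SEP}{\cl{SEP}}
\newcommand{\M}{\mathrm M}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\comp}{comp}

\title{\bf How many LOCC measurements are needed\\ to discriminate bipartite quantum states?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a class of locally restricted measurements on $\C^d\otimes\C^d$, we ask how many of them must be kept in order to achieve, in every binary discrimination task, a fixed fraction of the best bias available in the class. For LOCC and for separable measurements, Aubrun and Lancien placed this number between $\exp(\Omega(d^3))$ and $\exp(O(d^4))$. We prove that it is $\exp(\Theta(d^4))$, as for unrestricted measurements, and that this already holds for protocols with four messages. The answer is $\exp(\Theta(d^3))$ for one-way LOCC and $\exp(\Theta(d^2))$ without communication. When a factor of order $\log^3d$ may be lost in the bias, the jump from $d^{3+o(1)}$ to $d^{4+o(1)}$ occurs at the third message. We also find states on which a separable measurement needs $\Omega(d^3)$ rank-one product outcomes to achieve a fixed fraction of the LOCC bias, and states on which every orthonormal product basis loses a power of $d$.
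\end{abstract}

\section{Introduction}

How much must two distant experimenters be told in order to distinguish two quantum states almost as well as they possibly can? Suppose that they agree beforehand on a list of measurements, and that a referee who knows the two states announces which one to use. The announcement has length equal to the logarithm of the size of the list. We call the least possible length, for a list which always achieves a fixed fraction of the best bias in a given class, the \emph{complexity} of that class. Biases are measured by the distinguishability norms of Matthews, Wehner and Winter \cite{MWW}, and the local dimension $d$ is large.

\subsection{How large is the class of LOCC measurements?}

This question comes from Aubrun and Lancien \cite{AL}. They showed that on $\C^d\otimes\C^d$ the class of all measurements and the class of PPT measurements have complexity of order $d^4$. For local operations and classical communication (LOCC), and for separable measurements, their mean width argument gives only the lower bound $d^3$. They left the gap open \cite[Section 7.1]{AL}.

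There are reasons to expect the answer $d^3$. The convex bodies attached to one-way LOCC, to LOCC and to separable measurements have comparable volume radii and mean widths, and the three classes perform equally well, up to constants, on random states \cite{AL}. Their worst-case data hiding ratios agree to first order, even with that of local measurements without communication; this was proved by Li \cite{Li}, following \cite{MWW,LPW,CLP}.

We show that complexity does separate these classes. It is of order $d^2$ without communication, $d^3$ for one-way LOCC, and $d^4$ for LOCC and for separable measurements (Theorem \ref{th:complexity}). Thus an approximately optimal LOCC measurement is in general as costly to specify as an arbitrary measurement on the joint system. Two-way communication is already known to help in particular discrimination tasks, see e.g.\ \cite{CH,Lim}. Our lower bound has a different form: it defeats every short list of separable measurements, however many rounds or outcomes they use.

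\subsection{Why does interaction matter?}

A one-way protocol can be pruned until Alice has $O(d)$ outcomes. Each is followed by a measurement of Bob with $O(d^2)$ parameters, which explains the order $d^3$. We construct a protocol tree with order $d^2$ leaves which cannot be pruned, and put an independent random unitary of Bob at each leaf.

The bit to be guessed lies in the coherence between two summands of Alice's space. She measures the first summand, Bob answers, and she measures the second summand in a basis depending on his answer. The normalization of a POVM on the first summand forces it to use many branches at the first level. The normalization on the second summand forces it to use many leaves within a branch. Choosing a random basis according to the other party's outcome is the device behind locking \cite{DHLST} and \cite[Theorem 3]{AL}. Instruments which preserve the coherence between two subspaces are used, for another purpose, in \cite[Section 2]{Li}.

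The main difficulty is that a competing measurement might visit all the leaves and use only a small part of Bob's space at each of them. We rule this out by showing that Bob's conditional states form a set of small Gaussian mean width, and then applying Talagrand's comparison theorem to a quadratic process indexed by this set (Proposition \ref{prop:spikes}).

The results are stated in Section \ref{sec:results}. Upper bounds are proved in Section \ref{sec:upper}, and the main lower bound in Sections \ref{sec:hard} and \ref{sec:estimates}. The Appendix lists the standard tools.

\subsection{Notation}

We write $\mathcal H(\C^d)$ for the Hermitian operators on $\C^d$, $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. We abbreviate $|x\rangle\langle x|$ as $xx^*$. Positive and negative parts are denoted by $x_\pm$. The letters $C,c$ stand for positive universal constants which may vary from line to line. We write $A\preceq B$ for $A\le CB$, and $A\simeq B$ for $A\preceq B\preceq A$. A subscript indicates a parameter on which the constants may depend.

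\section{Complexity of locally restricted measurements: survey of the results}\label{sec:results}

\subsection{General setting}

For a POVM $\M=(M_i)$, a family $\cl M$ of POVMs and a Hermitian operator $\Delta$, set
\[
\|\Delta\|_\M=\sum_i|\Tr M_i\Delta|,\qquad \|\Delta\|_{\cl M}=\sup_{\M\in\cl M}\|\Delta\|_\M .
\]
Up to a factor $2$, $\|\rho-\sigma\|_\M$ is the bias of $\M$ on two equiprobable states $\rho,\sigma$. The operators $\sum_i\pm M_i$ are the \emph{observables} of $\M$, and $K_{\cl M}$ is the closed convex hull of all observables of the family. For $0<\lambda<1$, define
\[
\comp(\cl M,\lambda)=\log\min\{\card\cl F\ :\ \cl F\subset\cl M,\ \|\cdot\|_{\cl F}\ge\lambda\|\cdot\|_{\cl M}\}.
\]

We consider the following classes on $\C^d\otimes\C^d$. The class $\LO$ consists of tensor products of two local POVMs, and $\SEP$ consists of POVMs whose elements are tensor products of positive operators. In a protocol with $m$ messages, the parties take turns to apply a local instrument and announce its outcome, and the receiver of the last message performs a final measurement. Either party may start. The POVMs which record all outcomes of a protocol with at most $m$ messages form the class $\LOCC_m$, and $\LOCC=\bigcup_m\LOCC_m\subset\SEP$. The class $\LOCC^\to$ corresponds to a single message from Alice to Bob.

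\subsection{The complexity of each class}

\begin{theorem}\label{th:complexity}
Fix $0<\lambda<1$. For $d$ large enough in terms of $\lambda$, and for every $m\ge4$,
\[
\comp(\LO,\lambda)\simeq_\lambda d^2,\qquad \comp(\LOCC^\to,\lambda)\simeq_\lambda d^3,
\]
\[
\comp(\LOCC_m,\lambda)\simeq_\lambda\comp(\LOCC,\lambda)\simeq_\lambda\comp(\SEP,\lambda)\simeq_\lambda d^4 .
\]
\end{theorem}

The lower bounds in the last line follow from our main result. Call \emph{length} of a separable POVM the least number of outcomes in a refinement of it into rank-one product operators.

\begin{theorem}\label{th:main}
There is a universal constant $C$ with the following property. Let $0<\lambda\le1/2$ and $d\ge\lambda^{-C}$. Let $\cl F$ be any family of at most $\exp(\lambda^Cd^4)$ separable POVMs on $\C^d\otimes\C^d$, and let $\cl S$ be the family of all separable POVMs of length at most $\lambda^Cd^3$. Then there are states $\rho,\sigma$ such that
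\[
\|\rho-\sigma\|_{\cl F\cup\cl S}<\lambda\,\|\rho-\sigma\|_{\LOCC_4}.
\]
The same holds with $\LOCC_3$ in place of $\LOCC_4$, if $d^4$ and $d^3$ are replaced by $d^4/\log d$ and $d^3/\log d$.
\end{theorem}

Every point of $K_{\SEP}$ is an observable of a separable POVM. So, in the same range of parameters, a polytope $P$ with $\lambda K_{\LOCC}\subset P\subset K_{\SEP}$ has more than $\exp(\lambda^Cd^4)$ vertices. In the terminology of Aubrun and Szarek \cite{AS}, both bodies have verticial dimension proportional to their dimension. By comparison, the verticial dimension of the set of separable states is of order $d\log d$ \cite{AS}.

If logarithmic losses are allowed, two messages behave like one.

\begin{theorem}\label{th:two}
There is a universal constant $c>0$ such that $\comp(\LOCC_2,c/\log^3d)\preceq d^3\log d$ for large $d$.
\end{theorem}

Together with the lower bounds \eqref{eq:oldlower} below, these theorems give the following picture for $\lambda=c/\log^3d$.
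\begin{center}
\begin{tabular}{c|cccc}
number of messages&$0$&$1$&$2$&$3$ or more\\ \hline
complexity&$d^{2+o(1)}$&$d^{3+o(1)}$&$d^{3+o(1)}$&$d^{4+o(1)}$
\end{tabular}
\end{center}

\subsection{The number of outcomes}

An optimal global measurement for a binary task can be taken in an orthonormal basis, so it has $d^2$ rank-one outcomes. By Lemma \ref{lem:frames} below, a nearly optimal one-way measurement can be taken of length $O(d^2)$. Theorem \ref{th:main} shows that no such sparsification is possible for LOCC.

\begin{corollary}
There is a universal constant $c>0$ such that, for large $d$, some states $\rho\ne\sigma$ on $\C^d\otimes\C^d$ satisfy $\|\rho-\sigma\|_\M\le d^{-c}\|\rho-\sigma\|_{\LOCC_4}$ for every measurement $\M$ in an orthonormal basis of product vectors.
\end{corollary}

This is the case $\lambda=d^{-1/C}$. Similarly, if each party first attaches a pure ancilla of dimension $D$, a measurement in a product basis has length at most $D^2d^2$. Guaranteeing a fixed fraction $\lambda$ of the LOCC bias in this way therefore requires $D\succeq_\lambda\sqrt d$.

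\section{Upper bounds on the complexity}\label{sec:upper}

\subsection{Proof of Theorem \ref{th:complexity}, assuming Theorem \ref{th:main}}

Call \emph{frame} a finite family $X=(x_i)$ in $\C^d$ with $\sum x_ix_i^*\le\Id$. Equivalently, the matrix with columns $x_i$ is a contraction. A frame is completed into a POVM by adding one element.

\begin{lemma}\label{lem:frames}
For $0<\delta<1$, there is a set $\mathcal X$ of at most $\exp(C_\delta d^2)$ frames, each with at most $C_\delta d$ vectors, such that for every seminorm $\Phi$ on $\mathcal H(\C^d)$,
\[
\max_{X\in\mathcal X}\sum_i\Phi(x_ix_i^*)\ge(1-\delta)\sup_{X\text{ frame}}\sum_i\Phi(x_ix_i^*).
\]
\end{lemma}

\begin{proof}
Call $\sum_i\Phi(x_ix_i^*)$ the value of $X$, and let $v$ be the supremum of the values. Given a frame, apply Theorem \ref{th:sparse} to the matrices $x_ix_i^*\oplus\Phi(x_ix_i^*)$, of size $d+1$. With the resulting weights $w_i$, the vectors $\sqrt{w_i/(1+\delta)}\,x_i$ form a frame with at most $m=\lceil Cd/\delta^2\rceil$ nonzero vectors. The value has decreased by a factor at most $1+\delta$.

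Let $\mathcal X$ be a $\delta$-net of the $d\times m$ contractions in operator norm, with at most $(3/\delta)^{2dm}$ elements. If $X,X'$ are frames and $\|X-X'\|_\infty\le\delta$, then $Y^\pm=(X+X')/4\pm(X-X')/(2\delta)$ are frames, and
\[
x_ix_i^*-x_i'x_i'^*=2\delta\big(y_i^+(y_i^+)^*-y_i^-(y_i^-)^*\big).
\]
The values of $X$ and $X'$ thus differ by at most $4\delta v$. Replacing $\delta$ by $\delta/5$ gives the lemma.
\end{proof}

Write $\Delta(x)=(\langle x|\otimes\Id)\Delta(|x\rangle\otimes\Id)$. With suprema taken over frames,
\[
\|\Delta\|_{\LO}=\sup_{X,Y}\sum_{i,j}|\langle y_j|\Delta(x_i)|y_j\rangle|,\qquad
\|\Delta\|_{\LOCC^\to}=\sup_X\sum_i\|\Delta(x_i)\|_1 .
\]
For $\LO$, apply Lemma \ref{lem:frames} first to $X$ and then to $Y$. This gives $\exp(C_\lambda d^2)$ measurements. For $\LOCC^\to$, apply it to $X$, and choose each of Bob's $C_\lambda d$ binary measurements from a net of the Hermitian contractions. This gives $\exp(C_\lambda d^3)$ measurements. For an arbitrary class $\cl M$, take a $(1-\lambda)$-net of its observables for the gauge of $K_{\cl M}$, and keep one POVM for each point. This gives $\exp(C_\lambda d^4)$ measurements.

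The lower bounds of order $d^4$ follow from Theorem \ref{th:main}. The other two follow from \cite{AL}: for $\lambda>C/\sqrt d$ and any class $\cl M\supset\LOCC^\to$,
\begin{equation}\label{eq:oldlower}
\comp(\LO,\lambda)\succeq\lambda^2d^2,\qquad\comp(\cl M,\lambda)\succeq\lambda^2d^3 .
\end{equation}
Indeed, on operators $\Delta\otimes\Id/d$ the first bound reduces to \cite[Theorem 1]{AL}, which says that $\exp(c\lambda^2d^2)$ POVMs on $\C^d$ are needed to achieve $\lambda\|\cdot\|_1$. For the second, the spherical mean width of $K_{\LOCC^\to}$ is at least $c\sqrt d$ \cite[Theorem 4]{AL}, while that of $K_{\cl F}$ is at most $C(1+\sqrt{\log\card\cl F}/d)$ for any family $\cl F$ on $\C^d\otimes\C^d$ \cite[Section 3]{AL}. \qed

\subsection{Proof of Theorem \ref{th:two}}

By symmetry it suffices to treat protocols which Alice starts; let $\|\Delta\|$ denote the corresponding norm. We have $\|\Delta\|_1\preceq d\|\Delta\|_{\LO}\le d\|\Delta\|$ by \cite{MWW}, so errors of order $d^{-2}\|\Delta\|_1$ will be negligible.

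Put $\Delta[y]=(\Id\otimes\langle y|)\Delta(\Id\otimes|y\rangle)$. For matrices $X,X'$ with $d$ rows, let
\[
v(X,X')=\sup_{(y_i)\text{ frame}}\sum_i\|X^*\Delta[y_i]X'\|_1\le\|X\|_\infty\|X'\|_\infty\|\Delta\|_1 .
\]
Refining the instruments shows that $\|\Delta\|=\sup\sum_\omega v(A_\omega^{1/2},A_\omega^{1/2})$, over POVMs $(A_\omega)$ on $\C^d$.

Call \emph{list} a family of pairs $(X_\omega,X'_\omega)$, with $r_\omega,r'_\omega\le d$ columns, such that the operators $E_\omega=X_\omega X_\omega^*+X'_\omega X_\omega'^*$ have sum at most $\Id$. Its value is $\sum v(X_\omega,X'_\omega)$ and its size is $\sum(d^2+dr_\omega r'_\omega)$. A list, together with frames $(y_{\omega i})_i$ and contractions $Y_{\omega i}$, defines a two-message protocol. Alice applies the Kraus operators $x\mapsto X_\omega^*x\oplus X_\omega'^*x$, Bob measures his frame, and Alice performs the binary measurement with observable $\left(\begin{smallmatrix}0&Y_{\omega i}\\Y_{\omega i}^*&0\end{smallmatrix}\right)$. Optimizing the frames and contractions yields twice the value of the list. Let $v_*$ be the supremum of the values of lists of size at most $4d^3$. We claim that
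\begin{equation}\label{eq:vstar}
\|\Delta\|\preceq v_*\log^3d .
\end{equation}

Take a nearly optimal POVM $(A_\omega)$. Split $A_\omega^{1/2}$ into $O(\log d)$ spectral pieces, on each of which the eigenvalues vary by a factor at most $2$, and a remainder of norm at most $d^{-3}\|A_\omega\|_\infty^{1/2}$. The function $v$ is subadditive in each variable and $\sum\|A_\omega\|_\infty\le d$, so the remainders are negligible. For each $\omega$, keep the best pair of pieces, restrict them to their supports and divide them by $\sqrt2$. This gives a list of value at least $c\|\Delta\|/\log^2d$, in which
\[
\|E_\omega\|_\infty\,r_\omega r'_\omega\preceq d\Tr E_\omega .
\]
Retain each pair independently with probability $\pi_\omega=\|E_\omega\|_\infty$, and multiply the retained matrices by $\pi_\omega^{-1/2}$. The expected value is unchanged. The new size $\Xi$ is a sum of independent terms bounded by $2d^3$, and $\E\Xi\preceq d^3$. Hence $\E\Xi^2\preceq d^6$. By Theorem \ref{th:chernoff}, $\Theta=\|\sum_{\text{retained}}E_\omega/\pi_\omega\|_\infty$ satisfies $\E\Theta^2\preceq\log^2d$. After division by $\sqrt\Theta$, the retained pairs split into at most $1+\Xi/d^3$ lists of size at most $4d^3$. Their value before division is therefore at most $\Theta(1+\Xi/d^3)v_*$. Taking expectations proves \eqref{eq:vstar}.

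By Lemma \ref{lem:frames}, we lose only a factor $2$ by using frames with $Cd$ vectors. For lists of size at most $4d^3$ there are $\exp(O(d\log d))$ choices of the integers $(r_\omega,r'_\omega)$. For each choice, the protocol is described by $O(d^3)$ complex numbers of modulus at most $1$, and its observable is a $d^C$-Lipschitz function of them. A $d^{-C-2}$-net of the admissible descriptions has $\exp(O(d^3\log d))$ elements and causes a negligible error. \qed

\section{A discrimination task which needs a long description}\label{sec:hard}

\subsection{Parameters}

Let $s\ge2$ be a power of $2$, to be chosen in terms of $\lambda$. Let $n$ be the power of $2$ in $(d/4,d/2]$, and set
\[
k=s^3,\qquad\e=k^{-4},\qquad\eta=\e^{13},\qquad\ell=n/s .
\]
We assume that $n\ge s^{C_0}$ for a sufficiently large universal constant $C_0$.

We also need integers $a,b,p$ and contractions $V_{i,r}:\C^b\to\C^a$, for $1\le i\le n/b$ and $1\le r\le p$. There is one choice for each part of Theorem \ref{th:main}.
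\begin{itemize}
\item[(I)] \emph{Four messages.} Take $a=b=k$ and $p=k^2$. Let $V_{i,r}=V_r$ run over the Weyl unitaries on $\C^k$, which form an orthogonal basis of the $k\times k$ matrices.
\item[(II)] \emph{Three messages.} Take $b=p=1$, and let $a\simeq k^2\log n$ be a power of $2$. Let $V_{i,1}=|v_i\rangle$, where $(v_i)_{i\le n}$ is a union of $n/a$ orthonormal bases of $\C^a$ with $|\langle v_i|v_{i'}\rangle|\le1/k$ for $i\ne i'$. Independent random bases work, since each inequality fails with probability at most $(1-k^{-2})^{a-1}$.
\end{itemize}
In both cases $\|V_{i,r}\|_2^2=b$. Moreover, for $u\in\C^a$ and $g_i\in\C^b$,
\begin{equation}\label{eq:gadget}
\sum_i|g_i|^2\le1,\quad\max_i|g_i|^2\le\frac1k\qquad\Longrightarrow\qquad\frac1p\sum_{i,r}|\langle u|V_{i,r}|g_i\rangle|^2\le\frac2k|u|^2 .
\end{equation}
In case (I) this follows from Parseval's identity. In case (II), the Gram matrix of any $k$ of the $v_i$ has norm at most $2$, so the $k$ largest numbers $|\langle u|v_i\rangle|^2$ have sum at most $2|u|^2$.

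\subsection{The tree}

Put $J=\eta n/(sa)$, which is a positive integer. A \emph{block} is a pair $\beta=(j,\kappa)$ with $j\le J$ and $\kappa\le s$. A \emph{leaf} of this block is a triple $z=(j,\kappa,i)$ with $i\le n/b$. In sums over $z$, the letters $j,i,\beta$ always refer to $z$. There are $Js\le n$ blocks and
\[
N=\frac{\eta n^2}{ab}
\]
leaves. To each $j$ we attach a projective measurement $(Q_{j,\kappa})_{\kappa\le s}$ on $\C^n$, with projectors of rank $\ell$. To each block we attach a unitary $U_\beta$ on $\C^n$, and cut its columns into isometries $\Gamma_z:\C^b\to\C^n$, one for each leaf. For unit vectors $e,y\in\C^n$, write
\[
g_z(e)=\Gamma_z^*e,\qquad\theta_z(e)=(|g_z(e)|^2-\eta)_+,\qquad q_\beta(y)=|Q_\beta y|^2 .
\]
Thus $\sum_{z\in\beta}|g_z(e)|^2=1$ and $\sum_\kappa q_{j,\kappa}(y)=1$.

A set of leaves is \emph{thin} if it contains at most a fraction $1/s$ of each block. A finitely supported probability measure $\mu$ on pairs $(e,y)$ of unit vectors is \emph{isotropic} if $\E_\mu\,ee^*\otimes yy^*=\Id/n^2$. This is a normalized form of a rank-one separable POVM.

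\begin{proposition}\label{prop:tree}
The projectors $Q_\beta$ and the unitaries $U_\beta$ can be chosen so that, for a universal constant $C_1$,
\begin{enumerate}
\item[(i)] $\sum_z\min(|g_z(e)|^2,|g_z(e)|^4/\eta)\le C_1$ for every unit vector $e$;
\item[(ii)] $\E_\mu\sum_{z\in S}\theta_z(e)q_\beta(y)\preceq s^{-1/4}$ for every thin set $S$ and every isotropic $\mu$.
\end{enumerate}
\end{proposition}

We fix such a choice. Let $H(e)=\{z:|g_z(e)|^2>1/k\}$. Part (i) implies
\begin{equation}\label{eq:few}
\sum_z\theta_z(e)\le C_1,\qquad\card\{z:\theta_z(e)>0\}\le C_1/\eta,\qquad\card H(e)\le C_1k .
\end{equation}

\subsection{The random task and its protocol}

Let $D_1,\dots,D_p$ be traceless diagonal matrices on $\C^\ell$ with disjoint supports, each having $\ell/p$ nonzero entries, all equal to $\pm1$. For each leaf, let $W_z$ be an independent Haar-distributed isometry from $\C^\ell$ onto the range of $Q_\beta$, and set $B_{z,r}=W_zD_rW_z^*$. In the rest of this section, $\E$ without a subscript refers to $W=(W_z)$.

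Inside $\C^d$, Alice uses a subspace $(\C^a)^{\oplus J}\oplus\C^n$ and Bob uses a subspace $\C^n$. Let $\iota_j$ be the inclusion of the $j$th copy of $\C^a$, and write $u_j=\iota_j^*u$. Define
\begin{equation}\label{eq:Delta}
T=\sum_{z,r}\iota_jV_{i,r}\Gamma_z^*\otimes B_{z,r},\qquad\Delta=\frac{T+T^*}{2n\sqrt{Jan}} .
\end{equation}
On Alice's side, $T$ maps the summand $\C^n$ to the summand $(\C^a)^{\oplus J}$; it is zero elsewhere. The operator $\Delta$ is traceless, so it is a multiple of a difference of two states.

\begin{lemma}\label{lem:protocol}
We have $\E\|\Delta\|_{\LOCC_4}\ge1$ in case (I), and $\E\|\Delta\|_{\LOCC_3}\ge1$ in case (II).
\end{lemma}

\begin{proof}
We describe the protocol on the two subspaces, each party having one further outcome for the orthogonal complement. Alice applies the Kraus operators $\iota_j^*\oplus J^{-1/2}\Id$, with values in $\C^a\oplus\C^n$, and sends $j$. Bob measures $(Q_{j,\kappa})_\kappa$ and sends $\kappa$.

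In case (I), Alice applies the Kraus operators $\sqrt{a/n}\,\Id\oplus\Gamma_z^*$, for $z\in(j,\kappa)$, and sends $i$. Bob measures the eigenprojectors of the $B_{z,r}$ for the eigenvalues $\pm1$. He obtains $r$ and a sign, and sends them. Alice obtains a second sign by measuring $\left(\begin{smallmatrix}0&V_r\\V_r^*&0\end{smallmatrix}\right)$.

In case (II), Alice applies the Kraus operators $\sqrt{a/n}\,\langle v_i|\oplus\Gamma_z^*$, measures $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and sends both outcomes. Bob measures $B_{z,1}$.

In both cases, the product of the two signs corresponds to the operator $O=\sqrt{a/(nJ)}\,(T+T^*)$. The terms of $T$ coming from different leaves are independent and centered, and $D_rD_{r'}=0$ for $r\ne r'$. Hence $\E\|T\|_2^2=Nb\ell=Jn^2$. Since $\Tr(T+T^*)^2=2\|T\|_2^2$, we get $\E\Tr O\Delta=1$.
\end{proof}

\subsection{Three estimates}

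Let $g_z^\flat(e)$ be the radial projection of $g_z(e)$ onto the ball of radius $k^{-1/2}$. For unit vectors $u\in(\C^a)^{\oplus J}$ and $e,y\in\C^n$, put
\[
Z(u,e,y)=\sum_{z,r}\langle u_j|V_{i,r}|g_z^\flat(e)\rangle\langle y|B_{z,r}|y\rangle,\qquad h_z(y)=\sum_r|\langle y|B_{z,r}|y\rangle|\le q_\beta(y).
\]
The vector $g_z-g_z^\flat$ vanishes for $z\notin H(e)$ and has norm at most $\sqrt{\theta_z}$. Therefore
\begin{equation}\label{eq:split}
|\langle u\otimes y|T|e\otimes y\rangle|\le\sup|Z|+\sum_{z\in H(e)}|u_j|\sqrt{\theta_z(e)}\,h_z(y).
\end{equation}

\begin{lemma}\label{lem:noise}
We have $\E\sup|Z|\preceq s\log k/\sqrt k$.
\end{lemma}

\begin{lemma}\label{lem:Lambda}
Let $\Lambda$ be the least number such that $\sum_{z\in H}h_z(y)^2\le\Lambda^2q_\beta(y)^2$ for every block $\beta$, every $H\subset\beta$ with $\card H\le C_1k$, and every unit vector $y$. Then $\E\Lambda\preceq1$.
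\end{lemma}

To an isotropic measure $\mu$ we associate Bob's unnormalized conditional states
\[
\tau_z=\E_\mu\,\theta_z(e)\,yy^*,\qquad\text{which satisfy}\quad\sum_z\Tr\tau_z\le C_1 .
\]
A leaf is \emph{light} if $\Tr\tau_z\le k/N$, and \emph{overloaded} otherwise. Let $\Pi_z$ be the spectral projector of $\tau_z$ for the interval $[0,t]$, where
\begin{equation}\label{eq:t}
t=\frac{2k\e^{-8}}{N\ell}\le\frac{2\e^{-9}}{N\ell}.
\end{equation}
The key estimate says that large eigenvalues of $\tau_z$ are of no use at light leaves, even if $\mu$ is chosen with knowledge of $W$.

\begin{proposition}\label{prop:spikes}
For each $r\le p$,
\[
\E\sup_{\mu\text{ isotropic}}\ \sum_{z\text{ light}}\big\|\tau_z^{1/2}(B_{z,r}-\Pi_zB_{z,r}\Pi_z)\tau_z^{1/2}\big\|_1\preceq\e .
\]
\end{proposition}

We deduce Theorem \ref{th:main} first, and prove Propositions \ref{prop:tree}, \ref{prop:spikes} and Lemmas \ref{lem:noise}, \ref{lem:Lambda} in Section \ref{sec:estimates}.

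\subsection{Proof of Theorem \ref{th:main}}

Let $\cl F\subset\SEP$ have at most $\exp(\eta N\ell^2)$ elements, and let $\cl S$ consist of the separable POVMs of length at most $\eta^2N\ell$. We shall prove that
\begin{equation}\label{eq:goal}
\E\|\Delta\|_{\cl F\cup\cl S}\le C_2s^{-1/8}
\end{equation}
for a universal constant $C_2$.

For each $\M\in\cl F\cup\cl S$, fix a shortest rank-one product refinement and compress it to the two subspaces. Write its nonzero elements as $x_\alpha x_\alpha^*\otimes y_\alpha y_\alpha^*$, where
\[
x_\alpha=\sqrt{Jan\,\nu_\alpha}\;u_\alpha\ \oplus\ n\sqrt{\mu_\alpha}\;e_\alpha,
\]
with $\nu_\alpha,\mu_\alpha\ge0$ and unit vectors $u_\alpha,e_\alpha,y_\alpha$. These elements sum to the identity. It follows that $\mu$ is isotropic, and that $\nu$ is a probability measure with $\E_\nu|u_j|^2=1/J$ for every $j$. By \eqref{eq:Delta} and \eqref{eq:split},
\begin{equation}\label{eq:reduction}
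\|\Delta\|_\M\le\sup|Z|+\sum_\alpha\sqrt{\nu_\alpha\mu_\alpha}\sum_{z\in H(e_\alpha)}|u_{\alpha,j}|\sqrt{\theta_z(e_\alpha)}\,h_z(y_\alpha).
\end{equation}
Lemma \ref{lem:noise} bounds the expectation of the first term by $Cs^{-1/8}$.

At most $C_1N/k$ leaves are overloaded. Call a block \emph{crowded} if more than a fraction $1/s$ of its leaves are overloaded. There are at most $C_1Js^2/k=C_1J/s$ crowded blocks. Call $j$ \emph{bad} if some block $(j,\kappa)$ is crowded. We partition the leaves into three sets, depending on $\M$: the set $\mathcal L_1$ of leaves with bad $j$, the set $\mathcal L_2$ of the other overloaded leaves, and the set $\mathcal L_3$ of the remaining leaves. Then $\mathcal L_2$ is thin and all leaves in $\mathcal L_3$ are light. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the corresponding parts of the sum in \eqref{eq:reduction}.

\medskip\noindent\emph{(a) The sums $\Sigma_1$ and $\Sigma_2$.}
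By the Cauchy--Schwarz inequality, with the convention $0/0=0$,
\[
\Sigma_m^2\le\Big(\E_\nu\sum_{z\in H(e)\cap\mathcal L_m}|u_j|^2\frac{h_z(y)^2}{q_\beta(y)}\Big)\Big(\E_\mu\sum_{z\in\mathcal L_m}\theta_z(e)q_\beta(y)\Big).
\]
Use the definition of $\Lambda$ in each block, and then $\sum_\kappa q_{j,\kappa}=1$. This bounds the first factor by $\Lambda^2$ times the proportion of indices $j$ occurring in $\mathcal L_m$. For $m=1$, this proportion is at most $C_1/s$ and the second factor is at most $C_1$. For $m=2$, the second factor is at most $Cs^{-1/4}$ by Proposition \ref{prop:tree}(ii). Hence $\Sigma_1+\Sigma_2\preceq\Lambda s^{-1/8}$ uniformly in $\M$, and Lemma \ref{lem:Lambda} applies.

\medskip\noindent\emph{(b) The sum $\Sigma_3$.}
By the Cauchy--Schwarz inequality, \eqref{eq:few} and $h_z\le1$,
\[
\Sigma_3^2\le C_1k\sum_{r\le p}Y_r,\qquad Y_r=\sum_{z\text{ light}}\E_\mu\,\theta_z(e)|\langle y|B_{z,r}|y\rangle| .
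\]
For every operator $X$ we have
\begin{equation}\label{eq:diag}
\E_\mu\,\theta_z(e)|\langle y|X|y\rangle|\le\|\tau_z^{1/2}X\tau_z^{1/2}\|_1 .
\end{equation}
Indeed, let $G$ be the matrix with columns $\sqrt{\mu_\alpha\theta_z(e_\alpha)}\,y_\alpha$, so that $GG^*=\tau_z$. The left side is the $\ell_1$ norm of the diagonal of $G^*XG$, and the right side is its trace norm. Proposition \ref{prop:spikes} now gives
\[
\E\sup_\M Y_r\le C\e+\E\sup_\M Y'_r,\qquad Y'_r=\sum_z\E_\mu\,\theta_z(e)|\langle y|\Pi_zB_{z,r}\Pi_z|y\rangle| .
\]

Fix $\M\in\cl F$. For $|v|\le1$ we have $\E\langle v|B_{z,r}|v\rangle^2\le1/\ell$, so $\E Y'_r\preceq\ell^{-1/2}$. H\"older's inequality gives
\[
\|\tau_z^{1/2}\Pi_zX\Pi_z\tau_z^{1/2}\|_1\le\|\tau_z\Pi_z\|_2\|X\|_2,\qquad\text{and}\qquad\sum_z\|\tau_z\Pi_z\|_2^2\le C_1t .
\]
By \eqref{eq:diag}, $Y'_r$ is therefore a $C\sqrt t$-Lipschitz function of $W$. Theorem \ref{th:conc} and \eqref{eq:t} yield
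\[
\E\max_{\M\in\cl F}Y'_r\preceq\ell^{-1/2}+\sqrt{t\,\eta N\ell}\preceq\e .
\]
For $\M\in\cl S$, each outcome contributes to at most $C_1/\eta$ of the operators $\tau_z$, by \eqref{eq:few}. So, deterministically,
\[
Y'_r\le\sum_z\Tr\tau_z\Pi_z\le t\sum_z\rank\tau_z\le C_1t\,\eta N\ell\preceq\e .
\]
We conclude that $\E\sup_\M\Sigma_3\preceq\sqrt{kp\e}\le k^{-1/2}$. This proves \eqref{eq:goal}.

\medskip
Take for $s$ the least power of $2$ with $s\ge2$ and $C_2s^{-1/8}<\lambda$. By Lemma \ref{lem:protocol}, some realization of $\Delta$ satisfies the strict inequality of Theorem \ref{th:main}. Since $\lambda\le1/2$, the number $s$ is bounded by a universal power of $1/\lambda$. Finally,
\[
\eta N\ell^2=\frac{\eta^2n^4}{abs^2},\qquad\eta^2N\ell=\frac{\eta^3n^3}{abs},
\]
where $ab=k^2$ in case (I) and $ab\simeq k^2\log n$ in case (II). Both parts of the theorem follow for a large enough $C$. \qed

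\section{Proofs of the estimates}\label{sec:estimates}

\subsection{Proof of Proposition \ref{prop:tree}}

Choose the $U_\beta$ independent and Haar-distributed. We show that, for a suitable choice of the $Q_\beta$, each of (i) and (ii) holds with probability at least $0.9$.

\medskip\noindent\emph{Part (i).} Define a norm on $(\C^b)^N$ by
\[
\Phi(g)=\inf_{g=g'+g''}\Big\{\eta^{-1/4}\Big(\sum_z|g'_z|^4\Big)^{1/4}+\Big(\sum_z|g''_z|^2\Big)^{1/2}\Big\}.
\]
For a fixed unit vector $e$, $\Phi(g(e))$ is a $1$-Lipschitz function of $(U_\beta)$. Its mean is at most $2$, since $\sum_z\E|g_z(e)|^4\le2Nb^2/n^2\le2\eta$. By Theorem \ref{th:conc} and Lemma \ref{lem:nets}, $\sup_e\Phi(g(e))\le C$ with probability at least $0.9$. This implies (i), because
\[
\min(|g_z|^2,|g_z|^4/\eta)\le16|g'_z|^4/\eta+4|g''_z|^2 .
\]

\noindent\emph{Part (ii).} We begin with a general observation. Consider at most $n$ projectors $P_\beta$ on $\C^n$, of ranks $\pi_\beta n$ with $\pi_\beta\le1/s$. Suppose that they are divided into groups of mutually orthogonal projectors, and that each group is conjugated by its own independent Haar unitary. Then, with probability at least $0.9$, the vector $x(v)=(|P_\beta v|^2-\pi_\beta)_\beta$ satisfies
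\begin{equation}\label{eq:onesided}
|x(v)|\preceq1,\qquad|x(v)_-|\preceq s^{-1/2}\qquad\text{for every unit vector }v.
\end{equation}
To see this, fix $v$ and put $\gamma_\beta=|P_\beta v|-\sqrt{\pi_\beta}$. The variance of $|P_\beta v|^2$ is at most $\pi_\beta/n$, so $\E|\gamma|^2\le1$. Also, $|\gamma|$ is a $1$-Lipschitz function of the unitaries. Thus, with probability at least $0.9$, $|\gamma|\le C$ for all $v$ in a $1/4$-net. Since $x_\beta=2\sqrt{\pi_\beta}\,\gamma_\beta+\gamma_\beta^2$, we then have
\[
\inf_{x=x'+x''}\Big\{\sqrt s\,|x'|+\sum_\beta|x''_\beta|\Big\}\le C
\]
on the net. The left side is a seminorm of $vv^*$, so by Lemma \ref{lem:nets} it is bounded on the whole sphere. This gives the first bound in \eqref{eq:onesided}. The second follows because $x_\beta\ge-1/s$, so that $(x_\beta)_-\le|x'_\beta|+\min(|x''_\beta|,1/s)$.

Fix projectors $Q_\beta$ for which $w(y)=(q_\beta(y)-1/s)_\beta$ satisfies \eqref{eq:onesided}. For a thin set $S$, let $P_\beta=\sum_{z\in S\cap\beta}\Gamma_z\Gamma_z^*$ and
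\[
R_S=\sup_{\mu\text{ isotropic}}\Big(\E_\mu\sum_\beta|P_\beta e|^2\,w_\beta(y)_+^2\Big)^{1/2}.
\]
With probability at least $0.9$, these $P_\beta$ satisfy \eqref{eq:onesided}. In that case, for all $e,y$,
\[
\sum_\beta|P_\beta e|^2(w_\beta)_+^2\le\langle x_+,w_+\rangle+\frac{|w|^2}s\le\langle x,w\rangle+|x||w_-|+|x_-||w|+\frac Cs\le\langle x,w\rangle+\frac C{\sqrt s},
\]
where $x=x(e)$ and $w=w(y)$. Isotropy gives $\E_\mu\langle x,w\rangle=0$. So the median of $R_S$ is at most $Cs^{-1/4}$.

Now $|P_\beta e|$ is the norm of a fixed coordinate projection of $U_\beta^*e$, and isotropy gives
\[
\E_\mu|(U_\beta-U'_\beta)^*e|^2=\|U_\beta-U'_\beta\|_2^2/n .
\]
Hence $R_S$ is an $n^{-1/2}$-Lipschitz function of $(U_\beta)$. By Theorem \ref{th:conc}, it exceeds its median by more than $\delta$ with probability at most $C\exp(-cn^2\delta^2)$. There are at most $2^N$ thin sets, and $N\le\eta n^2$. Taking $\delta=C\sqrt\eta$, we find that with probability at least $0.9$, $R_S\preceq s^{-1/4}$ for all of them. Finally, $q_\beta\le1/s+(w_\beta)_+$ and $\theta_z\le|g_z|^2$, so \eqref{eq:few} and the Cauchy--Schwarz inequality give
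\[
\E_\mu\sum_{z\in S}\theta_z(e)q_\beta(y)\le C_1/s+\sqrt{C_1}\,R_S\preceq s^{-1/4}.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:noise}}

Write $Z=\sum_z\langle y|W_zX_zW_z^*|y\rangle$, where $X_z=\sum_r\langle u_j|V_{i,r}|g_z^\flat(e)\rangle D_r$ is diagonal and traceless. We have $\|X_z\|_\infty\le k^{-1/2}$. Applying \eqref{eq:gadget} in each block gives $\sum_z\|X_z\|_2^2\le2s\ell/k$.

Let $v$ be uniform on the unit sphere of $\C^\ell$, let $\gamma$ be a standard complex Gaussian vector in $\C^\ell$, and let $X$ be Hermitian and traceless. If $|\zeta|\|X\|_\infty\le\ell/2$ with $\zeta$ real, Jensen's inequality gives
\[
\E\exp(\zeta\langle v|X|v\rangle)\le\E\exp(\zeta\langle\gamma|X|\gamma\rangle/\ell)=\det(\Id-\zeta X/\ell)^{-1}\le\exp(\zeta^2\|X\|_2^2/\ell^2).
\]
The vectors $W_z^*y$ are independent, rotation invariant and of norm at most $1$. With $\zeta=\pm\ell\sqrt k/2$ we obtain $\E\exp(\zeta\operatorname{Re}Z)\le\exp(n/2)$, and likewise for $\operatorname{Im}Z$. The triples $(u,e,y)$ admit a $k^{-1/2}$-net with $\exp(Cn\log k)$ points. The expected maximum of $|Z|$ on this net is thus at most $Cn\log k/(\ell\sqrt k)=Cs\log k/\sqrt k$.

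It remains to control increments. The radial projection is $1$-Lipschitz, so for two triples $\omega=(u,e,y)$ and $\omega'=(u',e',y')$,
\[
\sum_z\|X_z\|_\infty^2\le s,\qquad\sum_z\|X_z-X'_z\|_\infty^2\le2s(|u-u'|^2+|e-e'|^2).
\]
It follows that $Z(\omega)-Z(\omega')$ is a centered, $C\sqrt s\,|\omega-\omega'|$-Lipschitz function of $W$. By Theorems \ref{th:conc} and \ref{th:chain},
\[
\E\sup_{|\omega-\omega'|\le k^{-1/2}}|Z(\omega)-Z(\omega')|\preceq\sqrt{\frac s\ell}\int_0^{k^{-1/2}}\sqrt{n\log(C/\delta)}\,\mathrm d\delta\preceq\frac{s\sqrt{\log k}}{\sqrt k}.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:Lambda}}

By homogeneity, we may take $y$ to be a unit vector in the range of $Q_\beta$. The quantity $(\sum_{z\in H}h_z(y)^2)^{1/2}$ is a seminorm of $yy^*$, so up to a factor $2$ we may restrict $y$ to a $1/4$-net. It is also a $2$-Lipschitz function of $W$, since $\|\sum_r\pm D_r\|_\infty=1$. Its mean is bounded, because $\E h_z(y)^2\le p/\ell$ and $kp\le\ell$. As $k\log n\le\ell$, there are at most $\exp(C\ell)$ choices of $\beta$, $H$ and $y$ in the net. Theorem \ref{th:conc} concludes the proof. \qed

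\subsection{Proof of Proposition \ref{prop:spikes}}

Fix $r$ and write $B_z=B_{z,r}$. Let $\mathcal T\subset\mathcal H(\C^n)^N$ be the set of tuples $\tau=(\tau_z)$ arising from isotropic measures. We use the Hilbert--Schmidt structure on $\mathcal H(\C^n)^N$.

\medskip\noindent\emph{(a) The set $\mathcal T$ has small Gaussian mean width.}
Put $\xi_z(e)=\min(|g_z(e)|^2,\eta)$, so that $\theta_z+\xi_z=|g_z|^2$. Isotropy gives the identity
\[
\tau_z=\frac b{n^2}\Id-\E_\mu\,\xi_z(e)\,yy^* .
\]
Up to a sign and a translation, $\mathcal T$ is therefore contained in the convex hull of the points $\Psi(e,y)=(\xi_z(e)yy^*)_z$. Proposition \ref{prop:tree}(i) implies $\sum_z\xi_z(e)^2\le C_1\eta$ and $\sum_z|g_z(e)|^4\le C_1$. The first bound gives $\|\Psi\|_2\preceq\sqrt\eta$. The second shows that $\Psi$ is $C$-Lipschitz, by the Cauchy--Schwarz inequality and
\[
|\xi_z(e)-\xi_z(e')|\le|\Gamma_z^*(e-e')|\,(|g_z(e)|+|g_z(e')|).
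\]
Dudley's bound and our choice of parameters yield
\begin{equation}\label{eq:width}
w_G(\mathcal T)\preceq\int_0^{C\sqrt\eta}\sqrt{n\log(C/\delta)}\,\mathrm d\delta\preceq\sqrt{n\eta\log(1/\eta)}\preceq\e^6\sqrt\ell .
\end{equation}

\noindent\emph{(b) Reduction to a quadratic process.}
Let $R=\e^{-2}\ge4$ and $t_m=tR^{m-1}$ for $m\ge0$. Thus $t_1=t$ and $t_0=2kR^3/(N\ell)$. For $m\ge2$, let $\varphi_m$ be the function which equals $1$ on $[t_{m-2},t_m]$, vanishes outside $(t_{m-2}/2,2t_m)$, and is affine on the two remaining intervals. At any point at most four of these functions are nonzero, and $t_m\varphi_m$ is $2R^2$-Lipschitz.

Let $A_m(\tau_z)$ be the radial projection of $\varphi_m(\tau_z)$ onto the Hilbert--Schmidt ball of radius $\sqrt{\ell/R^3}$. At a light leaf, $\rank\varphi_m(\tau_z)\le2\Tr\tau_z/t_0\le\ell/R^3$, so $A_m(\tau_z)=\varphi_m(\tau_z)$. Define
\[
F_\tau=\sum_z\sum_{m\ge2}t_m\Tr\big(A_m(\tau_z)B_zA_m(\tau_z)B_z\big).
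\]
The sum runs over all leaves, and its terms are nonnegative.

Fix a light leaf. Let $P_0$ be the spectral projector of $\tau_z$ for $[0,t_0]$, and $P_m$ the one for $(t_{m-1},t_m]$. Then $B_z-\Pi_zB_z\Pi_z$ is the sum of the $P_mB_zP_{m'}$ with $\max(m,m')\ge2$. For $m\ge2$, the terms far from the diagonal satisfy
\[
\big\|\tau_z^{1/2}P_mB_z(P_0+\dots+P_{m-2})\tau_z^{1/2}\big\|_1\le\sqrt{t_{m-2}}\,\Tr(\tau_z^{1/2}P_m)\le\e\Tr(\tau_zP_m).
\]
For $m'\in\{m-1,m\}$, we have
\[
\big\|\tau_z^{1/2}P_mB_zP_{m'}\tau_z^{1/2}\big\|_1\le\sqrt{\Tr(\tau_zP_m)}\,\sqrt{t_m\Tr(P_mB_zP_{m'}B_z)},
\]
and $P_m,P_{m'}\le A_m(\tau_z)$. Adding the adjoint terms and summing over $m$ and $z$, we obtain
\begin{equation}\label{eq:toF}
\sum_{z\text{ light}}\big\|\tau_z^{1/2}(B_z-\Pi_zB_z\Pi_z)\tau_z^{1/2}\big\|_1\le2C_1\e+3\sqrt{C_1F_\tau}.
\end{equation}
It suffices to prove that $\E\sup_{\tau\in\mathcal T}F_\tau\preceq\e^2$.

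\medskip\noindent\emph{(c) The mean.}
Let $A\ge0$, and let $A'$ be its compression to the range of $W_z$. Since $\Tr D_r=0$, unitary invariance gives
\[
\E\Tr(AB_zAB_z)=\frac{\Tr D_r^2}{\ell^2-1}\Big((\Tr A')^2-\frac{\Tr A'^2}\ell\Big)\le\frac2\ell(\Tr A)^2\le\frac2\ell\|A\|_2^2\rank A .
\]
An eigenvalue $x$ with $\varphi_m(x)>0$ satisfies $t_m\le2R^2x$. Hence, for each fixed $\tau\in\mathcal T$,
\begin{equation}\label{eq:meanF}
\E F_\tau\le\frac2{R^3}\sum_z\sum_{m\ge2}t_m\rank\varphi_m(\tau_z)\le\frac{16}R\sum_z\Tr\tau_z\preceq\e^2 .
\end{equation}

\noindent\emph{(d) The increments.}
For $x,x'\ge0$ we have $\sum_mt_m^2|\varphi_m(x)-\varphi_m(x')|^2\le32R^4|x-x'|^2$. If Hermitian matrices $X,X'$ have eigenvalues $(x_i),(x'_j)$ and orthonormal eigenvectors $(v_i),(v'_j)$, then for any function $f$,
\[
\|f(X)-f(X')\|_2^2=\sum_{i,j}|f(x_i)-f(x'_j)|^2|\langle v_i|v'_j\rangle|^2 .
\]
Take $\tau,\tau'\in\mathcal T$, fix $z$, and write $A_m=A_m(\tau_z)$ and $A'_m=A_m(\tau'_z)$. The radial projection is $1$-Lipschitz, so
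\begin{equation}\label{eq:lipA}
\sum_mt_m^2\|A_m-A'_m\|_2^2\le32R^4\|\tau_z-\tau'_z\|_2^2 .
\end{equation}
The gradient of $F_\tau-F_{\tau'}$ with respect to $B_z$ is
\[
2\sum_mt_m\big[(A_m-A'_m)B_zA_m+A'_mB_z(A_m-A'_m)\big].
\]
Viewing a sum as a row times a column gives
\[
\Big\|\sum_mX_mA_m\Big\|_2^2\le\Big\|\sum_mA_m^2\Big\|_\infty\sum_m\|X_m\|_2^2\le4\sum_m\|X_m\|_2^2,
\]
and similarly for $\sum_mA'_mX_m$. By \eqref{eq:lipA}, the gradient has Hilbert--Schmidt norm at most $CR^2\|\tau_z-\tau'_z\|_2$ on the convex set of Hermitian contractions. Since $W_z\mapsto B_z$ is $2$-Lipschitz, $F_\tau-F_{\tau'}$ is a $CR^2\|\tau-\tau'\|_2$-Lipschitz function of $W$.

By Theorem \ref{th:conc}, the process $F_\tau-\E F_\tau$ satisfies the hypothesis of Theorem \ref{th:chain} with $L=CR^2/\sqrt\ell$. Together with \eqref{eq:width} and \eqref{eq:meanF}, this gives
\[
\E\sup_{\tau\in\mathcal T}F_\tau\preceq\e^2+\frac{R^2\,w_G(\mathcal T)}{\sqrt\ell}\preceq\e^2 .
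\]
The proposition now follows from \eqref{eq:toF}. \qed

\section{Further remarks and questions}

\subsection{What happens with two or three messages at fixed accuracy?}

For fixed $\lambda$, the complexity of $\LOCC_3$ lies between orders $d^4/\log d$ and $d^4$. For $\LOCC_2$ at fixed $\lambda$ we only know the bounds $d^3$ and $d^4$, since Theorem \ref{th:two} loses logarithms in the bias. That loss does not prevent a comparison of the two norms. Applying Theorem \ref{th:main} to the family given by Theorem \ref{th:two}, with $\lambda$ a small negative power of $d$, produces for large $d$ states $\rho\neq\sigma$ with $\|\rho-\sigma\|_{\LOCC_2}\le d^{-c}\|\rho-\sigma\|_{\LOCC_3}$.

\subsection{Can the hard states have large bias?}

Like the question in \cite{AL}, our results concern ratios of biases. We do not claim that the states of Theorem \ref{th:main} have an LOCC bias of order $1$. Is there a much shorter list which achieves a constant bias on every pair that LOCC distinguishes perfectly?

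\subsection{More parties}

On $(\C^d)^{\otimes m}$, the class of all measurements has complexity of order $d^{2m}$ \cite{AL}. We do not know whether LOCC among $m\ge3$ parties reaches this order. Our proof of Proposition \ref{prop:tree}(ii) requires the number of blocks to be at most the local dimension, and this fails for the natural multipartite tree.

\appendix
\section{Standard tools}

\subsection{Nets, concentration and chaining}

\begin{lemma}[Nets]\label{lem:nets}
For $0<\delta\le1$, any subset of the unit ball of a real normed space of dimension $m$ contains a $\delta$-net with at most $(3/\delta)^m$ points. The supremum of a seminorm over the unit sphere of $\C^n$ is at most twice its maximum over a $1/2$-net. If $\Phi$ is a seminorm on $\mathcal H(\C^n)$, the supremum of $\Phi(vv^*)$ over the unit sphere is at most twice its maximum over a $1/4$-net.
\end{lemma}

The first two assertions are the usual volumetric and approximation arguments. The third follows in the same way, because $vv^*-v'v'^*$ has at most two nonzero eigenvalues, each of modulus at most $|v-v'|$.

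\begin{theorem}[Concentration, {\cite[Appendix]{MM}}]\label{th:conc}
Let $f$ be a real function of finitely many independent Haar unitaries on $\C^\ell$, which is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt distances. Then
\[
\mathbf P(|f-\E f|>\delta)\le2\exp(-c\ell\delta^2/L^2)\qquad(\delta>0).
\]
Consequently, $m$ such functions satisfy $\E\max_if_i\le\max_i\E f_i+CL\sqrt{\log(2m)/\ell}$.
\end{theorem}

For a bounded subset $\mathcal T$ of a Euclidean space, let $\mathcal N(\mathcal T,\delta)$ be its covering number at scale $\delta$. Its Gaussian mean width is $w_G(\mathcal T)=\E\sup_{x\in\mathcal T}\langle G,x\rangle$, where $G$ is a standard Gaussian vector. The width is unchanged by translation, by a change of sign and by taking the convex hull.

\begin{theorem}[Dudley; Talagrand \cite{Tal}; see {\cite[Chapters 11 and 12]{LT}}]\label{th:chain}
Let $(X_x)_{x\in\mathcal T}$ be a centered real process with continuous paths, such that $\mathbf P(|X_x-X_{x'}|>uL|x-x'|)\le2\exp(-u^2)$ for all $u>0$. Then, for $\delta_0>0$,
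\[
\E\sup_{|x-x'|\le\delta_0}|X_x-X_{x'}|\preceq L\int_0^{\delta_0}\sqrt{\log(2\mathcal N(\mathcal T,\delta))}\,\mathrm d\delta,
\qquad\E\sup_{x\in\mathcal T}X_x\preceq L\,w_G(\mathcal T).
\]
\end{theorem}

\subsection{Sums of positive matrices}

The first statement extends the rank-one theorem of Batson, Spielman and Srivastava \cite{BSS}.

\begin{theorem}[Sparsification, {\cite[Theorem 3]{CHS}}]\label{th:sparse}
Let $(A_i)$ be finitely many positive semidefinite operators on $\C^m$, and let $0<\delta<1$. There are weights $w_i\ge0$, at most $Cm/\delta^2$ of them nonzero, such that $\sum A_i\le\sum w_iA_i\le(1+\delta)\sum A_i$.
\end{theorem}

\begin{theorem}[Matrix Chernoff inequality, \cite{Tropp}]\label{th:chernoff}
Let $(X_i)$ be independent random operators on $\C^d$ with $0\le X_i\le\Id$ and $\sum\E X_i\le\Id$. Then $\mathbf P(\|\sum X_i\|_\infty\ge u)\le d\,(3/u)^u$ for $u\ge3$.
\end{theorem}

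\end{document}
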